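# A Martingale Proof of Convergence to Nash Equilibria with Local Utility Measurements

Claude

*Autonomous unpublished manuscript*

*Abstract*— We consider repeated matrix games with pairwise utilities in which each player observes only its own actions and rewards. Arslan and Shamma showed that, in this setting, derivative action Fictitious Play (FP) and Gradient Play (GP) converge with positive probability to any completely mixed Nash equilibrium (of the smoothed game, for FP) that is locally asymptotically stable under the corresponding action measurement dynamics. Their proof derives a new differential equation for each algorithm, transfers stability to it, and applies a general theorem of stochastic approximation. We give one short proof for both algorithms that needs none of these steps. The main observation is that the error of the utility estimates, measured against an average of past strategies and multiplied by the stage number, is exactly a martingale. The only outside tools are the inequalities of Gronwall and Azuma–Hoeffding.

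## I. OVERVIEW

Uncoupled dynamics that respond only to the current state of play cannot lead to Nash equilibrium in all games [1]. Derivative action, in which players also respond to trends, can avoid this obstruction [2]. The paper [3] adapted derivative action to players who measure only their own rewards, using an estimator from [4]. Its main result, [3, Theorems 4.1 and 4.2], is our subject.

The proof in [3] writes down a mean differential equation for the utility estimates. It then derives the stability of that equation from the stability of the action measurement dynamics, separately for FP and GP. Finally, it applies a theorem on convergence to attractors [5, Section 7]. That theorem rests on the theory of asymptotic pseudotrajectories and chain transitive sets (see also [6, Section 2]). Applying it requires control of the size of the iterates and attainability of the equilibrium, and [3] does not write out either verification. Related work on payoff-based learning also relies on general stochastic approximation theory, both without derivative action [7], [8], [9] and with higher-order dynamics [10].

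Our proof compares the two kinds of play directly in discrete time. A running average of the players' *strategies* obeys a recursion with no sampling noise, and a single martingale shows that the utility estimates track the payoffs against this average. The average is therefore a slightly perturbed Euler scheme for the very equation whose stability is assumed. No second equation has to be analyzed.

Several ingredients have precedents. That utility estimates come to agree with payoffs against averaged play appears, through differential equations, in [3], [7], [9]. Averaged strategies serve as an auxiliary variable in [8]. Lemma 3.1 below is a form of the classical robustness of asymptotic stability, proved by the usual comparison over time windows; compare [5, Lemma 6.8] and the concentration arguments of [11, Chapter 4]. Boundedness through convex combinations is used in [9], where the step size is capped at one. Attainability is proved by prescribing actions in [12], and our rule for prescribing them follows Blackwell's approachability argument [13]. The contribution here is the reduction that makes these elementary arguments sufficient.

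**Notation**

— Subscripts index players and superscripts index actions. $|\cdot|$ is the Euclidean norm.

— $\Delta\subset\mathcal R^m$ is the product of the players' probability simplices, where $m$ is the sum of their numbers of actions. $\mathrm{Int}(\Delta)$ is the set of its points with all entries positive.

— $\mathbf v^\ell$ is the $\ell^{\text{th}}$ vertex of a simplex.

— $\sigma$ is the logit map applied player by player: $(\sigma(u))_i^\ell=e^{u_i^\ell}/\sum_j e^{u_i^j}$.

— $\Pi_\varepsilon$ is the Euclidean projection onto the points of $\Delta$ with all entries at least $\varepsilon$. Here $\varepsilon>0$ is small enough that such points exist.

## II. SETUP

### A. Pairwise Structured Games

At stages $k=0,1,2,\ldots$, each player $i$ draws an action $a_i(k)$ from its strategy $p_i(k)$ and receives the reward $U_i(a(k))$. Given the past, the draws are independent. Utilities extend to $\Delta$ by expectation. We make the same structural assumption as [3].

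*Assumption 2.1:* There are matrices $M_{ij}$ such that $U_i(p)=\sum_{j\ne i}p_i^TM_{ij}p_j$.

Let $M$ be the block matrix $(M_{ij})$ with zero diagonal blocks. Then $(Mp)_i^\ell$ is the expected reward of player $i$ for action $\ell$ when the other players follow $p$.

### B. Two Elementary Estimates

*Averaging.* Let $0<\kappa\le N+1$, and suppose that nonnegative sequences $y,b$ satisfy

$$y(k+1)\le\Big(1-\frac{\kappa}{k+1}\Big)y(k)+\frac{\kappa}{k+1}\,b(k),\qquad k\ge N. \tag{1}$$

Then $y(k)\le\max\{y(N),\sup b\}$, and $b(k)\to0$ implies $y(k)\to0$. Indeed, whenever $b(k)\le\beta$, the step multiplies the positive part of $y-\beta$ by at most $1-\kappa/(k+1)$, and every tail product of these factors is zero.

*Azuma–Hoeffding inequality* [14]. A real martingale $Z$ with increments bounded in absolute value by $C$ satisfies

$$\mathrm{Prob}\big[|Z(n)-Z(0)|\ge t\big]\le2e^{-t^2/(2nC^2)},\qquad n\ge1,\ t>0.$$

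## III. DERIVATIVE ACTION PLAY

### A. A Common Form for FP and GP

For positive parameters $\gamma,\lambda,\tau$, define the response map $F$ by

$$\begin{aligned}
\text{FP:}\quad F(q,u,w)&=\sigma\big((u+\gamma\lambda(u-w))/\tau\big),\\
\text{GP:}\quad F(q,u,w)&=\Pi_\varepsilon\big[q+\gamma(u+\lambda(u-w))\big].
\end{aligned}\tag{2}$$

We will use only that $F$ is a Lipschitz map from $\mathcal R^{3m}$ to $\mathrm{Int}(\Delta)$. Under Assumption 2.1, the action measurement dynamics of FP and GP, which are equations (3) and (5) of [3], both read

$$\dot q=F(q,Mq,Mr)-q,\qquad \dot r=\lambda(q-r). \tag{3}$$

Write this as $\dot z=f(z)$ with $z=(q,r)$. Let $\phi_t$ be its flow, and let $L>0$ be a Lipschitz constant for both $f$ and $F$. The set $K=\Delta\times\Delta$ is forward invariant, because $q$ and $r$ are exponentially weighted averages of points of $\Delta$. Stability will be needed only relative to $K$.

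### B. Perturbed Euler Steps

The next lemma is deterministic. It says that an asymptotically stable equilibrium withstands small errors that vanish over time.

*Lemma 3.1:* Let $z^*\in K$ be a locally asymptotically stable equilibrium of (3). There is a $\delta\in(0,1]$ with the following property. If $N\ge1/\delta$ and a sequence in $K$ satisfies

$$z(N)=z^*,\qquad z(k+1)=z(k)+\frac{f(z(k))+e(k)}{k+1}\quad(k\ge N), \tag{4}$$

with $|e(k)|\le\delta$ and $e(k)\to0$, then $z(k)\to z^*$.

*Proof:* Translate $z^*$ to the origin. An asymptotically stable equilibrium attracts compact subsets of its basin uniformly, so for some $\rho>0$,

$$\omega(s)=\max\{|\phi_s(z)|:z\in K,\ |z|\le\rho\}\to0\quad\text{as }s\to\infty.$$

Let $\zeta:[0,\infty)\to K$ be the polygonal path that starts at $z(N)=0$ and takes time $1/(k+1)$ to go from $z(k)$ to $z(k+1)$. On that segment $\dot\zeta=f(\zeta)+d$, where

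$$|d|\le|e(k)|+L|z(k+1)-z(k)|.$$

Hence $d(t)\to0$ and $|d|\le C_0\delta$, with $C_0=1+L(1+\max_K|f|)$. Gronwall's inequality gives

$$|\zeta(t+s)-\phi_s(\zeta(t))|\le se^{Ls}\sup_{t'\ge t}|d(t')|. \tag{5}$$

Choose $T>0$ with $\omega(T)\le\rho/2$, and then $\delta$ with $Te^{LT}C_0\delta\le\rho/2$. By (5) with $t=0$, we have $|\zeta|\le\rho$ on $[0,T]$. By (5) with $s=T$, the bound $|\zeta(t)|\le\rho$ implies $|\zeta(t+T)|\le\rho$. So this bound holds for all $t$. Letting $t\to\infty$ in (5) now gives $\limsup_t|\zeta(t)|\le\omega(s)$ for every $s$, and therefore $\zeta(t)\to0$. ∎

## IV. CONVERGENCE UNDER UTILITY MEASUREMENTS

### A. The Algorithms and the Main Result

Each player keeps its own empirical frequencies $q_i$, utility estimates $\overline U_i$, and filtered estimates $\overline W_i$. From arbitrary $q(0)\in\Delta$ and $\overline U(0),\overline W(0)\in\mathcal R^m$, play evolves by

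$$\begin{aligned}
p(k)&=F\big(q(k),\overline U(k),\overline W(k)\big),\\
q_i(k+1)&=q_i(k)+\frac{1}{k+1}\big(\mathbf v^{a_i(k)}-q_i(k)\big),\\
\overline U_i^\ell(k+1)&=\overline U_i^\ell(k)+\frac{\mathbb 1\{a_i(k)=\ell\}}{(k+1)\,p_i^\ell(k)}\big(U_i(a(k))-\overline U_i^\ell(k)\big),\\
\overline W(k+1)&=\overline W(k)+\frac{\lambda}{k+1}\big(\overline U(k)-\overline W(k)\big).
\end{aligned}\tag{6}$$

With $F$ as in (2), these are the algorithms (9)–(13) of [3], without modification. One statement covers both.

*Theorem 4.1:* Let Assumption 2.1 hold, let $\lambda>0$, and let $F:\mathcal R^{3m}\to\mathrm{Int}(\Delta)$ be Lipschitz. If $(p^*,p^*)$ is a locally asymptotically stable equilibrium of (3), then from every initial condition the process (6) satisfies

$$\mathrm{Prob}\Big[\lim_{k\to\infty}p(k)=p^*\Big]>0.$$

The two choices in (2) give Theorems 4.1 and 4.2 of [3]. We assume neither a stable linearization nor invertibility of $M$. Note that $p^*=F(p^*,Mp^*,Mp^*)$, so all entries of $p^*$ are positive.

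### B. Proof of Theorem 4.1

Set $X=(q,\overline U)$, and let $H$ be the linear map $H\pi=(\pi,M\pi)$. Write the updates of $q$ and $\overline U$ as

$$X(k+1)=X(k)+\frac{h_k(a(k))}{k+1},$$

where the function $h_k$ is determined by the history before stage $k$. If we hold that history fixed and draw $a$ from any strategy profile $\pi\in\Delta$, then (6) gives

$$\mathbf E_{a\sim\pi}[h_k(a)]=D\,\big(H\pi-X(k)\big). \tag{7}$$

Here $D$ is diagonal, with entries $1$ in the $q$ coordinates and $\pi_i^\ell/p_i^\ell(k)$ in the $\overline U$ coordinates. We will use (7) once with $\pi=p^*$ and once with $\pi=p(k)$.

Since $F$ has positive entries, every finite history of actions has positive probability. We may therefore prescribe finitely many actions and condition on them.

*1) Bounding the Estimates:* Prescribe any actions before a stage $k_0\ge\max\{m,\lambda\}$. Let $B$ bound the absolute values of all rewards and of the entries of $\overline U(k_0)$ and $\overline W(k_0)$. Let $\eta>0$ be a lower bound for the entries of $F$ on the compact set $\Omega=\Delta\times[-B,B]^{2m}$.

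At a stage $k\ge k_0$, suppose that each chosen action has probability at least $1/(k+1)$. Then all updates in (6) are convex combinations, so they keep $(q,\overline U,\overline W)$ in $\Omega$. A most probable action always qualifies, since its probability is at least $1/m$. Prescribe such actions until a stage $k_1\ge\max\{k_0,1/\eta\}$. From then on, every action qualifies.

Thus every continuation of this history stays in $\Omega$ and has $p_i^\ell(k)\ge\eta$. In particular, there is a single constant $C$ with $|h_k(a)|\le C$ for all continuations, all $k\ge k_1$, and all $a$.

*2) Approaching the Equilibrium:* Let $Y=X-Hp^*$, and let $c>0$ be the smallest entry of $p^*$. For $\pi=p^*$, the diagonal entries of $D$ are at least $c$, so (7) gives

$$\mathbf E_{a\sim p^*}\big[Y(k)^Th_k(a)\big]\le-c|Y(k)|^2.$$

At each stage $k\ge k_1$, choose the action profile that minimizes $Y(k)^Th_k(a)$. Along this deterministic sequence,

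$$|Y(k+1)|^2\le\Big(1-\frac{2c}{k+1}\Big)|Y(k)|^2+\frac{C^2}{(k+1)^2}.$$

By (1), $Y(k)\to0$. Applying (1) to $|\overline W-Mp^*|$ then gives $\overline W(k)\to Mp^*$.

Let $\theta=\delta/(4L)$, with $\delta$ from Lemma 3.1. For every sufficiently large $N$, the actions chosen before stage $N$ yield

$$|X(N)-Hp^*|\le\theta,\qquad|\overline W(N)-Mp^*|\le\theta. \tag{8}$$

*3) The Martingale:* Condition on these first $N$ action profiles, and let play proceed at random according to (6). Define auxiliary averages by $x(N)=r(N)=p^*$ and

$$x(k+1)=x(k)+\frac{p(k)-x(k)}{k+1},\qquad r(k+1)=r(k)+\frac{\lambda\,(x(k)-r(k))}{k+1}. \tag{9}$$

Both remain in $\Delta$. Set

$$S(k)=k\,\big(X(k)-Hx(k)\big).$$

Then

$$S(k+1)-S(k)=h_k(a(k))-\big(Hp(k)-X(k)\big).$$

For $\pi=p(k)$ we have $D=I$ in (7), so $S$ is a martingale. By Step 1, its increments are bounded by a constant $C_1$ that does not depend on $N$. The Azuma–Hoeffding inequality, applied to each of the $2m$ coordinates, gives

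$$\mathrm{Prob}\big[|S(k)-S(N)|>k^{2/3}\big]\le4m\exp\Big(-\frac{k^{1/3}}{4mC_1^2}\Big).$$

The right side is summable in $k$. Fix $N\ge\max\{k_1,1/\delta,\theta^{-3}\}$ so large that (8) holds and the sum over $k>N$ is at most $1/2$. With conditional probability at least $1/2$,

$$|X(k)-Hx(k)|\le\frac{N\theta}{k}+k^{-1/3}\qquad\text{for all }k\ge N. \tag{10}$$

On this event, $|X-Hx|$ is at most $2\theta$ and tends to zero. The same holds for $|\overline W-Mr|$, by (8) and by (1) with $\kappa=\lambda$ and $b=|\overline U-Mx|$. Since $F$ is Lipschitz, the error

$$g(k)=p(k)-F\big(x(k),Mx(k),Mr(k)\big)$$

satisfies $|g(k)|\le4L\theta=\delta$ and $g(k)\to0$.

Now (9) is exactly (4), with $z=(x,r)$ and $e=(g,0)$. Lemma 3.1 gives $(x(k),r(k))\to(p^*,p^*)$, and hence

$$p(k)\to F(p^*,Mp^*,Mp^*)=p^*.$$

The probability of convergence is thus at least half the probability of the prescribed finite history, which is positive. ∎

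## V. CONCLUDING REMARKS

The passage from action measurements to utility measurements reduces to the martingale $k(X-Hx)$. Together with Lemma 3.1, it replaces the two additional differential equations, the two stability transfers, and the stochastic approximation theorem used in [3]. Steps 1 and 2 supply the boundedness and attainability that the original route also needs.

Two questions lie outside the theorem and are not treated here: 1) almost sure convergence under global stability, mentioned in passing in [3], for which the boundedness in Step 1 would have to hold with probability one, and 2) utilities without pairwise structure, for which $H$ is nonlinear and no longer commutes with averaging.
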